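# A Polylogarithmic Optimality Gap for Age of Information in Partially Observed Uplinks with Θ(1) Weights and Success Rates and Ω(1/N) Arrival Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**—An access point (AP) collects status updates from $N$ nodes over unreliable links. Updates arrive according to Bernoulli processes, and the AP learns the age of a node's latest packet only by receiving it. Minimizing the weighted age of information (AoI) is then a partially observable Markov decision process (POMDP). We show that this POMDP can be solved almost exactly in large networks. Suppose that the weights and success rates lie between positive constants and that every arrival rate is $\Omega(1/N)$. The nodes may otherwise all differ. The optimal average AoI is then $\Theta(N)$. We construct a polynomial-time policy that exceeds it by at most a power of $\log N$, for a relative gap of $\tilde O(1/N)$. The policy follows optimal single-node waiting rules on a virtual clock and corrects the bias that clock fluctuations introduce into its observations. We also prove that the Partially Observable Max-Weight policy exceeds the optimum by $\Omega(N)$ in symmetric networks with reliable links and arrival rate $1/N$. The results are asymptotic, and the exponent of the logarithm is large.

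**Index Terms**—Age of information, multiuser scheduling, partially observable Markov decision process, restless bandits, optimality gap.

## I. Introduction

Monitoring and control systems depend on recent measurements. The age of information (AoI) measures recency by the time since the newest received update was generated [2]. When many sources share a channel, their AoI depends on the order in which they are served.

In a downlink, the scheduler sees the packets that are waiting. For Bernoulli arrivals and single-packet buffers, Kadota and Modiano obtained policies within a factor of four of the optimum [3]. Jiang et al. derived a Whittle index for reliable links [4].

In an uplink, the packets wait at the nodes, and a grant both delivers a packet and reveals its age. Gong et al. formulated this problem as a POMDP [5]. Liu, Zhang, Gong and Chen showed that each node's belief is described by two integers [1]. Regarding exact optimization as intractable, they proposed the Partially Observable Max-Weight (POMW) policy and proved a performance ratio of $2/\lambda_{\min}$, where $\lambda_{\min}$ is the smallest arrival rate. Constant ratios are available from the randomized policy of [3] and the estimator-based policy of Zhao and Kadota [6].

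These results leave open how closely an efficient policy can approach the POMDP optimum itself. For fixed arrival rates, equal weights and reliable links, round robin is asymptotically optimal [7]. The difficult regime, singled out in [4], has arrival rates of order $1/N$, so that waiting for a packet and waiting for the channel take comparable times. We know of no published policy proved to be asymptotically optimal for this POMDP in that regime.

Our contributions are as follows.

- We determine the structure of the single-node problem with a price per reception. The optimal waiting time decreases by zero or one slot when the observed age increases by one. Except when the optimal wait is a single slot, the cost of missing it is at most quadratic in the error.
- We design the Quantile-corrected Virtual Clock (QVC) policy. For large $N$, with weights and success rates $\Theta(1)$ and arrival rates $\Omega(1/N)$, it runs in polynomial time and is within an additive $(\log N)^{O(1)}$ of the POMDP optimum. No indexability, stability or non-degeneracy condition is assumed.
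- We prove that POMW has an additive gap of $\Omega(N)$ for equal weights, reliable links and arrival rates $1/N$. It is therefore not asymptotically optimal.

Among related partially observed problems, Shao et al. study sensors that monitor one common process [8]. Ramani et al. solve a priced single-source problem with observed arrivals and leave the unobserved case open [9].

Our lower bound uses Whittle's relaxation [10], which also underlies asymptotic optimality results for AoI with fully observed states [11]. For general average-reward restless bandits and weakly coupled decision processes, $O(N^{-1/2})$ gaps are known [12], including for fully heterogeneous arms [13]. Faster rates appear in [14], [15]. In the standard setting of that literature, each arm has a fixed finite state space and the budget is proportional to $N$. Here the budget is one grant per slot, and the number of relevant beliefs grows with $N$.

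Several ingredients have precedents. Virtual clocks come from packet scheduling [16], and following simulated single-arm processes is the idea of [12]. Decreasing inspection intervals are classical [17]. Our quantile estimate is a discrete version of the transport bounds studied in [18]. Handling adaptivity by counting short descriptions is familiar from adaptive data analysis [19].

***Notations:*** We write $\Lambda=\ln N$, $\gamma_i=1-\lambda_i$ and $x^+=\max\{x,0\}$. Unless stated otherwise, constants in $O$, $\Omega$ and $\Theta$ depend only on the parameter $\kappa$ of Definition 1. The notation $\tilde O$ also hides a power of $\Lambda$ with an absolute exponent. Node indices are dropped when one node is considered.

## II. System Model and POMDP Formulation

### A. System Model

We use the model of [1]. In each slot, node $i\in\{1,\dots,N\}$ generates an update with probability $\lambda_i$ and keeps only its newest update. The AP grants the slot to at most one node. A transmission of node $i$ succeeds with probability $p_i$. All arrivals and channel outcomes are independent. We call a successful transmission a *poll*, whether or not its packet is new.

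**Definition 1.** For $\kappa\ge1$, a network with weights $\omega_i$ is *$\kappa$-regular* if, for every $i$,
$$
1/\kappa\le\omega_i\le\kappa,\qquad 1/\kappa\le p_i\le1,\qquad 1/(\kappa N)\le\lambda_i\le1 .
$$

The average AoI of node $i$ is at least $1/\lambda_i$. A condition of the last kind is therefore necessary for every node to have AoI $O(N)$.

### B. Information Freshness Metric

The local age satisfies $d_{t+1,i}=1$ after an arrival in slot $t$, and $d_{t+1,i}=d_{t,i}+1$ otherwise. The AoI satisfies $D_{t+1,i}=d_{t,i}+1$ after a poll in slot $t$, and $D_{t+1,i}=D_{t,i}+1$ otherwise. Initially $d_{0,i}=D_{0,i}=1$. The expected weighted sum AoI of a policy $\pi$ is
$$
R^\pi=\limsup_{T\to\infty}\frac1{NT}\,\mathbb E\sum_{t=1}^T\sum_{i=1}^N\omega_iD_{t,i}.
$$

### C. POMDP Formulation

The AP knows the network parameters, but observes $d_{t,i}$ only at polls of node $i$. Let $R^*$ be the infimum of $R^\pi$ over all randomized, history-dependent policies with this information.

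We treat slot 0 as a poll of every node with observation 1. Suppose that a node's latest poll occurred $X$ slots ago and returned $k$. Its arrivals since then are independent of the AP's information. Its local age therefore has the conditional law [1, Proposition 1]
$$
\mathbf b(k,X)=\sum_{j=1}^X\lambda\gamma^{j-1}\delta_j+\gamma^X\delta_{k+X}, \tag{1}
$$
where $\delta_j$ is the unit mass at $j$. A poll is *fresh* if its observation is at most $X$.

## III. Decoupling of the Belief-MDP

### A. The Single-Node Problem

Consider one reliable node that pays $c>0$ per poll. Its average-cost optimality equation is $h(k)=\min_{X\ge1}Q(k,X)$, where
$$
Q(k,X)=c+kX+\frac{X(X+1)}2-gX+\sum_{j=1}^X\lambda\gamma^{j-1}h(j)+\gamma^Xh(k+X). \tag{2}
$$
Let $m(k)$ be the least minimizer. The *regret* of waiting $X$ slots after observing $k$ is $r(k,X)=Q(k,X)-h(k)\ge0$.

**Proposition 1.** *For $\lambda\in(0,1]$ and $c>0$, the optimality equation has a solution with $h$ concave, $h(1)=0$ and $1/\lambda\le h(k+1)-h(k)\le g-1$. It satisfies*
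$$
m(k+1)\in\{m(k),\,m(k)-1\}, \tag{3}
$$
$$
m(k)\ge\frac{c}{g(1+\lambda k)},\qquad m(1)+\frac{\gamma^{m(1)}}{\lambda}\le g-1. \tag{4}
$$
*Put $M(k,X)=1+\lambda g(1+\lambda k)\gamma^{\min\{X,m(k)\}-1}$. If $m(k)\ge2$, then*
$$
r(k,X)\le M(k,X)\,(X-m(k))^2, \tag{5}
$$
$$
(k-1)\left[1-\gamma^{m(1)}(1+\lambda m(1))\right]\le M(k,m(1))\,\big(m(1)-m(k)+1\big). \tag{6}
$$

*Proof:* See Appendix A. ∎

### B. A Lower Bound

Fix $C>0$ and prices $C_i\in\{C,C+1\}$. Apply Proposition 1 to node $i$ with $c_i=C_i/(\omega_ip_i)$, and set
$$
L=\frac1N\Big(\sum_i\omega_ig_i-C-1\Big).
$$
Let $\mathrm{Reg}(T)$ be the sum of $\omega_ir_i(k,X)$ over all inter-poll intervals completed by slot $T$. Here $k$ is the observation opening the interval and $X$ is its length.

**Proposition 2.** *Every policy satisfies*
$$
R^\pi\ge L+\limsup_{T\to\infty}\frac{\mathbb E\,\mathrm{Reg}(T)}{NT}. \tag{7}
$$
*Suppose also that the policy never idles, and that each node's pair $(k,X)$ at the end of slot $T$ satisfies $\mathbb E[kX+X^2]=o(T)$. Then $R^\pi$ exceeds the right side of (7) by at most $1/N$.*

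*Proof:* Fix a node. Over a completed interval, $c+\sum_t(D_t-g)$ equals $Q(k,X)$ minus the conditional mean of $h$ at the next observation. Let $n(T)$ count the polls in slots $1,\dots,T$. Telescoping gives
$$
\mathbb E\sum_{t\le T}(D_t-g)+c\,\mathbb En(T)=\mathbb E\sum r+\mathbb E\Psi, \tag{8}
$$
where $\Psi=kX+X(X+1)/2-gX-h(k)$ is evaluated at the end of slot $T$. We have
$$
-g^2/2-gk\le\Psi\le kX+X^2,\qquad \mathbb Ek\le\mathbb E\max_{t\le T}d_t=o(T).
$$
Also, $\omega_ic_i\mathbb En_i(T)$ is $C_i$ times the expected number of grants to node $i$. These terms sum to at most $(C+1)T$, and to at least $CT$ without idling. Summing (8) with weights $\omega_i$ proves both claims. ∎

Applying (8) to one reliable node polled every $\lceil\sqrt{2c}\rceil$ slots also gives
$$
g\le1/\lambda+\sqrt{2c}+1. \tag{9}
$$

### C. Choice of the Prices

From now on, the network is $\kappa$-regular and $N$ is sufficiently large in terms of $\kappa$.

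Call node $i$ *slow* if $\lambda_i\le\Lambda^3/N$, and *fast* otherwise. Put $K=\lceil N\Lambda^2\rceil$. Let $K_i=K$ for slow nodes and $K_i=\lceil\Lambda^2/\lambda_i\rceil$ for fast nodes.

The *nominal chain* of node $i$ moves on the labels $\{1,\dots,K_i\}$. From $\ell$ it moves to $\min\{k',K_i\}$, where $k'\sim\mathbf b(\ell,m_i(\ell))$. Label 1 is reached from every label with probability $\lambda_i$, so there is a unique stationary law $\mu_i$. Let $\bar m_i=\sum_\ell\mu_i(\ell)m_i(\ell)$.

**Proposition 3.** *The prices can be chosen so that $c_i=\Theta(N^2)$, the quantities $g_i$, $m_i(1)$ and $\bar m_i$ are $\Theta(N)$, and*
$$
\sum_i\frac1{p_i\bar m_i}=1+O(1/N). \tag{10}
$$
*For rational inputs, these prices, $L$, $m_i$ and $\mu_i$ are computable in polynomial time.*

*Proof:* See Appendix B. ∎

We fix these prices. By (4), a slow node satisfies
$$
m(K)=\Omega\big(1/(\lambda\Lambda^2)\big)=\Omega(N/\Lambda^5). \tag{11}
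$$
By (3), a fast node satisfies $m_i(K_i)\ge m_i(1)-K_i=\Omega(N)$, which exceeds $K_i$. Its stationary law is therefore that of a geometric variable capped at $K_i$.

## IV. QVC Policy

We first give the motivation. By (10), the nominal chains together request about one slot of service per unit time. Serving their requests in order produces timing errors of order $\sqrt N$, which are affordable by (5).

However, a timing error also changes the probability that a poll is fresh. Discarding this effect gives a fraction of order $N^{-1/2}$ of the nodes a substantially wrong state. Retaining it changes future requests and creates a feedback loop. QVC retains the observation and then moves it slightly, so that the stationary label law is restored.

The policy runs in virtual *steps* $v=1,2,\dots$. Step $v$ lasts $W_v\ge0$ slots. Set
$$
B=\lfloor N/\Lambda^{23}\rfloor,\qquad \Delta=\lceil\sqrt N\Lambda^6\rceil,\qquad \varepsilon=\Delta/B=\tilde O(N^{-1/2}).
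$$
These exponents are chosen for convenience of proof. Divide the steps into consecutive blocks of $B$ steps. The *offset* $z_j$ of block $j$ is its duration in slots minus $B$, clipped to $[-\Delta,\Delta]$.

For node $i$, step $v$ and any label $\ell$, define
$$
\hat X_{i,v}(\ell)=m_i(\ell)+\sum_jz_j,
$$
where the sum covers the blocks lying strictly between steps $v-m_i(\ell)$ and $v$. This quantity is known before step $v$, and
$$
|\hat X_{i,v}(\ell)-m_i(\ell)|\le\varepsilon m_i(\ell). \tag{12}
$$

Let $\mathrm{Geo}_n$ be the geometric law with parameter $\lambda$, conditioned on $\{1,\dots,n\}$. For a slow node, define
$$
P_x(\ell,\cdot)=(1-\gamma^x)\,\mathrm{Geo}_{m(\ell)}+\gamma^x\delta_{\min\{\ell+m(\ell),K\}},
$$
$$
\mu'_v=\sum_\ell\mu(\ell)P_{\hat X_v(\ell)}(\ell,\cdot).
$$
The choice $x=m(\ell)$ gives the nominal transition law.

Finally, $\mathcal Q(y;\alpha,\beta)$ denotes the *quantile coupling* from a law $\alpha$ to a law $\beta$. It draws $U$ uniformly from $(\alpha[1,y-1],\alpha[1,y]]$ and returns the least $y'$ with $\beta[1,y']\ge U$. If $y\sim\alpha$, then $y'\sim\beta$.

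> **Algorithm 1: QVC Policy**
>
> *Initialization:* Independently for each node, draw $(\ell,j)$ from $\Pi_i(\ell,j)=\mu_i(\ell)/\bar m_i$, where $0\le j<m_i(\ell)$. Give the node label $\ell$ and make it due in step $m_i(\ell)-j$.
>
> *In step $v$, for each due node in index order:*
>
> 1. Grant the node until it succeeds. Let $\ell$ be its label, $k$ its previous observation, $X$ the number of slots since its previous poll, and $k'$ its new observation.
> 2. If the node is fast, draw $\ell'=\mathcal Q(k';\mathbf b(k,X),\mu)$.
> 3. If the node is slow, put $x=X$ when $|X-\hat X_v(\ell)|\le3\Delta$, and $x=\hat X_v(\ell)$ otherwise. Draw
> $$y=\mathcal Q\big(k';\mathbf b(k,X),P_x(\ell,\cdot)\big),\qquad \ell'=\mathcal Q(y;\mu'_v,\mu).$$
> 4. Give the node label $\ell'$ and make it due in step $v+m(\ell')$.

A step with no due node takes no slots, so QVC never idles. By (1), the provisional label $y$ has conditional law exactly $P_x(\ell,\cdot)$, given the past and the service time. The label laws have at most $K$ atoms, and $X$ has moments polynomial in $N$. Each update therefore takes expected polynomial time.

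## V. Performance Analyses

We first study a comparison system with independent nodes. We then transfer its concentration bounds to QVC and compare the resulting guarantee with POMW.

### A. The Frozen System

In a *frozen system*, the measured offsets are replaced by a fixed integer sequence with $|z_j|\le\Delta$, and slow nodes always use $x=\hat X_v(\ell)$. The labels and service times of different nodes then evolve independently in virtual time. A node's *virtual state* consists of its label and the number of steps since its latest poll.

**Proposition 4.** *Consider a slow node, any step $v$, and any offsets bounded by $\Delta$. If $y\sim\mu'_v$ and $\ell'=\mathcal Q(y;\mu'_v,\mu)$, then $\mathbb E(\ell'-y)^2=\tilde O(N)$.*

**Proposition 5.** *In every frozen system, each step preserves the law $\Pi_i$ of the virtual state. There is an integer $H=O(N\Lambda^9)$ with the following property. From any state at any step, the law of a slow node's virtual state $H$ steps later is within $N^{-2}$ of $\Pi_i$ in total variation.*

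*Proof of Propositions 4 and 5:* See Appendix C. ∎

### B. Upper Bound of the QVC Policy

Under QVC, the offsets depend on the labels, and $x$ may differ from $\hat X$. Neither effect is strong enough to destroy concentration.

**Proposition 6.** *Let $v\ge H+4K$, and let $\mathcal V$ consist of the steps in $(v-4K,v]$. Under QVC, the following statements hold with probability $1-e^{-\Omega(\Lambda^2)}$, uniformly in $v$.*

1. *Every interval $I\subseteq\mathcal V$ of at most $B$ steps satisfies $\big|\sum_{u\in I}W_u-|I|\big|\le\Delta$.*
2. *The sum of $(\ell'-y)^2$ over all polls of slow nodes in $\mathcal V$ is $\tilde O(N^2)$.*

*Proof:* See Appendix D. ∎

**Theorem 1.** *There is an absolute constant $\alpha$ such that, for every $\kappa\ge1$ and all $N\ge N_0(\kappa)$, every $\kappa$-regular network satisfies*
$$
L\le R^*\le R^{QVC}\le L+(\ln N)^\alpha .
$$

*Proof:* See Appendix E. ∎

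### C. Performance Guarantees of the QVC and POMW Policies

**Corollary 1.** *For fixed $\kappa$ and large $N$, every $\kappa$-regular network satisfies $R^*=\Theta(N)$ and $R^{QVC}/R^*=1+\tilde O(1/N)$. The value $R^*$ is computable in polynomial time to within $(\ln N)^\alpha$.*

*Proof:* At most one node is polled per slot, so $\sum_iD_{t,i}\ge N^2/2$ for $t>N$. Hence $R^*\ge N/(2\kappa)$. Proposition 3 gives $L=O(N)$, and Theorem 1 gives the remaining claims. ∎

In a symmetric network, the POMW policy of [1] grants a node with the largest value of
$$
G=X+(1-\gamma^X)(k-1/\lambda).
$$

**Theorem 2.** *Let $\omega_i=p_i=1$ and $\lambda_i=1/N$ for every $i$. Under any tie-breaking rule, $R^{POMW}-R^*=\Omega(N)$ as $N\to\infty$.*

*Proof:* See Appendix F. ∎

**Remark 1.** The proof identifies the source of the loss. POMW polls too soon after observing a very old packet. Such observations are rare, but their frequency does not vanish as $N$ grows.

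## VI. Conclusions

We studied AoI scheduling when Bernoulli arrivals are hidden from the AP. For large networks with weights and success rates $\Theta(1)$ and arrival rates $\Omega(1/N)$, a polynomial-time policy comes within a polylogarithmic additive gap of the POMDP optimum. POMW can have a linear gap in the same class.

The exponent $\alpha$ and the threshold $N_0(\kappa)$ are large, so the theorem gives no useful numerical guarantee for small networks. We have not proved a constant additive gap. Arrival rates $o(1/N)$, unbounded weight ratios and vanishing success rates also remain outside the result.

## Appendix A: Proof of Proposition 1

*Existence.* For real $g$, define an operator by minimizing the right side of (2) with the term $j=1$ deleted. The remaining coefficients of $h$ sum to $\gamma$. If $h(k)-k/\lambda$ is bounded, the expression being minimized equals
$$
\frac k\lambda+k\sum_{j=0}^{X-1}(1-\gamma^j)+\frac{X(X+1)}2-gX
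$$
plus a term bounded in $k$ and $X$. The sum is zero for $X=1$ and at least $\lambda$ otherwise. The operator is thus a $\gamma$-contraction on these functions, and $X=1$ is the only minimizer for large $k$.

The operator preserves monotonicity and concavity in $k$, as well as concavity in $g$. The fixed point's value at 1 is therefore continuous in $g$. It is positive at $g=0$. Always choosing $X=1$ shows that it tends to $-\infty$ as $g\to\infty$. Choose $g$ so that it vanishes. This solves the optimality equation with $h(1)=0$.

Write $h'(k)=h(k+1)-h(k)$. For large $k$, the equation with $X=1$ and the boundedness of $h(k)-k/\lambda$ force $h'(k)=1/\lambda$. Concavity gives $h'\ge1/\lambda$ everywhere.

Define $h(0)=\min_XQ(0,X)$, which preserves concavity. Since $Q(0,X+1)=Q(1,X)+1-g$ and $Q(0,1)=c+1-g$, we have $h'(0)=g-1$. Hence $h'\le g-1$. Any minimizer $X$ at $k\ge1$ satisfies
$$
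g-1\ge h'(k-1)\ge Q(k,X)-Q(k-1,X)\ge X+\gamma^X/\lambda. \tag{13}
$$
It also satisfies $h(k)\ge c-gX+\gamma^Xh(k)$. Together with $h(k)\le gk$, these inequalities prove (4).

*Two identities.* For $k,X\ge1$, put $D=k+X$ and
$$
F(k,X)=Q(k,X+1)-Q(k,X)=D+1-g+\gamma^X\big[\lambda h(X+1)+\gamma h(D+1)-h(D)\big].
$$
Let $\psi(D)=h'(D)-\gamma h'(D+1)\ge0$. Subtraction gives
$$
F(k+1,X)-F(k,X)=1-\gamma^X\psi(D), \tag{14}
$$
$$
\begin{aligned}
F(k,X+1)-F(k+1,X)=\lambda\gamma^X\big[&\gamma\big(h'(X+1)-h'(D+1)\big)\\
&+\lambda\big(h(D+1)-h(X+1)\big)\big].
\end{aligned} \tag{15}
$$
The right side of (15) lies in $[0,\lambda\gamma^Xg(1+\lambda k)]$.

*Structure.* For now, let $m(k)$ be the least $X$ with $F(k,X)\ge0$. We prove the following statements by downward induction on $D$:

- (a) $\psi(D)\le1+\lambda(m(D)-1)$.
- (b) If $k+X=D$ and $F(k,X)\ge0$, then $F(k+1,X)\ge0$.

For large $D$, we have $\psi(D)=m(D)=1$. Also, (15) gives $F(k+1,X)\ge F(D,1)\ge0$. Both statements therefore hold.

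Assume them for all larger values of $D$. For $k\ge D$, statement (b) and (15) give
$$
F(k,X)\ge0\ \Longrightarrow\ F(k+1,X)\ge0\ \Longrightarrow\ F(k,X+1)\ge0.
$$
For these $k$, it follows that $m(k)$ is the least minimizer and that (3) holds. With the convention $F(\cdot,0)^+=0$, we obtain
$$
h'(k)=m(k)+\gamma^{m(k)}h'(k+m(k))-F(k+1,m(k)-1)^+.
$$

Write $m=m(D)$. If $m(D+1)=m-1$, this formula gives
$$
\psi(D)=1+\lambda(m-1)-F(D+1,m-1)^++\gamma F(D+2,m-2)^+,
$$
and (a) follows from (15). If $m(D+1)=m$, it gives
$$
\psi(D)=\lambda m+\gamma^m\psi(D+m)+\gamma F(D+2,m-1)^+.
$$
By induction, $\gamma^{m-1}\psi(D+m)\le\gamma^{m-1}(1+\lambda(m-1))\le1$. Since $F(D+1,m-1)^+=0$, equation (14) yields $F(D+2,m-1)^+\le1-\gamma^{m-1}\psi(D+m)$. Thus $\psi(D)\le\lambda m+\gamma$, which is (a).

For (b), let $k+X=D$ and $F(k,X)\ge0$. If $X\ge m-1$, then (a) and (14) give the conclusion. We show that $X<m-1$ is impossible.

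If $D\ge m$, then (15) gives $F(D-m+1,m-1)\ge0$. The case just proved and the induction hypothesis give $F(D,m-1)\ge0$. This contradicts the definition of $m$.

If $D<m$, then $g-D-1>0$ by (13). Expanding (2),
$$
\begin{aligned}
\gamma h(D+1)-h(D)&\le\gamma Q(D+1,m-1)-Q(D,m)\\
&=g-D-1-\lambda\big[Q(1,m-1)+D(m-1)\big].
\end{aligned}
$$
Use $Q(1,m-1)\ge0$, $m-1>X$ and $h(X+1)\le(g-1)X$. They give
$$
F(k,X)\le(g-D-1)\big[\gamma^X(1+\lambda X)-1\big]<0,
$$
again a contradiction. This completes the induction and proves (3).

*Regret and slope.* Adding (14) and (15) gives
$$
F(k,X+1)-F(k,X)\le1+\lambda\gamma^Xg(1+\lambda k).
$$
When $m(k)\ge2$, we have $F(k,m(k)-1)<0\le F(k,m(k))$. Summing the increments twice on either side of $m(k)$ proves (5).

Summing once bounds $F(k,m(1))$ above by the right side of (6). Finally, $F(1,m(1))\ge0$ and $\psi\le1+\lambda m(1)$. Hence (14) bounds $F(k,m(1))$ below by the left side of (6). ∎

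## Appendix B: Proof of Proposition 3

Average $h(\ell)=Q(\ell,m(\ell))$ under $\mu$. Capping the next observation can only decrease $h$, so $c\le g\bar m$. Thus
$$
c/g\le\bar m\le m(1)\le g. \tag{16}
$$
By (9), these quantities are $\Theta(N)$ whenever $c=\Theta(N^2)$.

Call the left side of (10) the load, and first give all nodes the same price $C$. If $C$ is a sufficiently large multiple of $N^2$, then (9) and (16) give $\bar m_i>\kappa N$. The load is then below 1.

On the other hand, (4) and (9) imply
$$
\sum_{j=0}^{m(1)-1}(1-\gamma^j)\le\sqrt{2c}.
$$
The first $N$ terms of this series sum to $\Omega(N)$. If $C$ is a sufficiently small multiple of $N^2$, then $m_i(1)<N$ for every $i$, and the load exceeds 1.

Bisection finds an integer $C=\Theta(N^2)$ with load at least 1 at $C$ and below 1 at $C+1$. This does not require monotonicity. Now change the prices from $C$ to $C+1$ one node at a time. Each change alters the load by $O(1/N)$, so some intermediate choice satisfies (10).

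The contraction in Appendix A bounds $\sup_k|h(k)-k/\lambda|$ by a polynomial in $N$. Hence $m(k)=1$ and $h$ is affine beyond a polynomially large state. By (13), only $O(N)$ actions are needed. The optimality equation therefore reduces to a finite semi-Markov decision problem of polynomial size, in which every action reaches state 1 with probability $\lambda$. Linear programming solves it, and a linear system gives $\mu$. ∎

## Appendix C: Proofs of Propositions 4 and 5

Fix a slow node and put $a=N\lambda\in[1/\kappa,\Lambda^3]$.

### A. Bounds on the Stationary Law

By (3), the map $k\mapsto k+m(k)$ is nondecreasing, with increments at most 1. In particular, its values exceed $m(1)$. For $y<K$, stationarity gives
$$
\mu(y)=\lambda\gamma^{y-1}\mu\{m\ge y\}+\sum_{k:\,k+m(k)=y}\mu(k)\gamma^{y-k}. \tag{17}
$$
For $j\le m(1)$, concavity of $x\mapsto1-\gamma^x$ gives
$$
\mu[1,j]=\sum_\ell\mu(\ell)\big(1-\gamma^{\min\{j,m(\ell)\}}\big)\ge(1-\gamma^j)\frac{\bar m}{m(1)}=\Omega(j/N). \tag{18}
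$$

Let $y_0=1$ and $y_{n+1}=y_n+m(y_n)$. We claim that, with one constant for all $n$,
$$
\mu(y)=\Omega\Big(\lambda\gamma^{y-1}\frac{y_{n+1}-y}{N}\Big),\qquad y_n\le y<y_{n+1},\quad y<K. \tag{19}
$$
For $n=0$, equation (3) gives $\mu\{m\ge y\}\ge\mu[1,y_1-y]$, so (17) and (18) apply. For $n\ge1$, some $k\in[y_{n-1},y_n)$ satisfies $k+m(k)=y$ and $y_n-k\ge y_{n+1}-y$. Its term in (17) proves the induction step without changing the constant.

For an upper bound, decompose the stationary chain according to its latest fresh label $j\le m(1)$. A transition is fresh with label $j$ with probability at most $\lambda\gamma^{j-1}$. The following labels, until the next fresh transition, are $\min\{u_n,K\}$, where $u_0=j$ and $u_{n+1}=u_n+m(\min\{u_n,K\})$. The $n$th is reached with probability $\gamma^{u_n-j}$.

By (4), $u_{n+1}-u_n=\Omega(1/(\lambda(1+\lambda u_n)))$. Thus $O(1+\lambda y+s)$ of these points lie in $[y+s/\lambda,y+(s+1)/\lambda)$. Summing over integers $s\ge0$ and over $j$ gives
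$$
\mu[y,K]=O\big(a(1+\lambda y)\gamma^y\big). \tag{20}
$$

By (11), only $\tilde O(1)$ of the points $y_n$ lie below $K$. Each interval between them contributes a harmonic sum when (19) and (20) are combined. Consequently,
$$
\sum_{y=1}^K\frac{\mu[y,K]^2}{\mu(y)}=\tilde O(N^2). \tag{21}
$$

### B. Cost of the Correction

By (12), replacing $m(\ell)$ by $\hat X(\ell)$ multiplies the fresh part of the nominal transition by a factor in $[1-\varepsilon,1+\varepsilon]$. It multiplies the remaining atom by $1+O(a\varepsilon)$. Hence $|\mu'(y)/\mu(y)-1|\le\eta$ for some $\eta=\tilde O(N^{-1/2})$.

Spread the mass $\mu(y)$ uniformly over $(y-1,y]$. Let $q(u)$ be the point with mass $u$ to its right, with $q(u)=0$ for $u\ge1$. Define $\tilde q$ in the same way from $\mu'$. Comparison of the tails gives
$$
|\tilde q(u)-q(u)|\le\int_{|s-u|\le2\eta u}|q'(s)|\,ds.
$$
By the Cauchy–Schwarz inequality and Fubini's theorem,
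$$
\int_0^1|\tilde q-q|^2du\le O(\eta^2)\int_0^1s^2q'(s)^2ds\le O(\eta^2)\sum_y\frac{\mu[y,K]^2}{\mu(y)}.
$$
This is $\tilde O(N)$ by (21). Rounding up recovers the quantile coupling and changes the distance by at most 1. Proposition 4 follows.

### C. Invariance and Mixing

Under $\Pi$, the node is due in the next step with probability $1/\bar m$. Given that it is due, its label has law $\mu$. Its provisional label then has law $\mu'$, and its new label has law $\mu$. Thus $\Pi$ is preserved.

*A common part of the transitions.* Put $J=\lfloor m(1)/2\rfloor$ and $\theta=\mu[1,J]$. Call the labels in $[1,J]$ *low*. By (18) and (20),
$$
\theta=\Omega(1),\qquad 1-\theta=O(a^2e^{-\Omega(a)}). \tag{22}
$$
A low label $\ell$ has $m(\ell)>J$. For such a label and $y\le J$, equation (17) therefore gives
$$
\theta\lambda\gamma^{y-1}\le\mu(y)\le\lambda\gamma^{y-1},\qquad P_{\hat X(\ell)}(\ell,y)\ge(1-2\varepsilon)\mu'(y).
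$$
Also, $\mu'[1,J]\ge(1-\varepsilon)\theta$.

Take the lowest portion of $\mu$ having total mass $(1-\varepsilon)\theta$, and multiply it by $1-2\varepsilon$. Call the resulting measure $\nu$. It is supported on low labels. By the definition of the quantile coupling, every transition from a low label dominates $\nu$, regardless of the step and offsets. By (22), its total mass satisfies $|\nu|^{n+1}=\Omega(1)$ whenever $n=O(a^2)$.

*Spread of the waiting times.* Put $\sigma=1/\lambda$ and $J_1=\lfloor\zeta\sigma\rfloor$. Choose the constant $\zeta>0$ small enough that $J_1\le J$ and $\zeta\le\theta/2$. Then $\nu(y)=\Omega(1/\sigma)$ for $y\le J_1$.

We have $M(J_1,m(1))=1+O(ae^{-\Omega(a)})=O(1)$. The bracket in (6) is $\Omega(1)$, so $m(1)-m(J_1)=\Omega(\sigma)$.

Let $Y=m(y)$ with $y\sim\nu/|\nu|$. By (3), $Y$ has variance $O(\sigma^2)$ and gives probability $\Omega(1/\sigma)$ to each of $\Theta(\sigma)$ consecutive integers. Its law thus contains a uniform component of constant weight.

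Let $S_n$ be a sum of $n=\lceil Aa^2\rceil$ independent copies of $Y$, where $A$ is a sufficiently large constant. We claim that
$$
\Pr(S_n=s)=\Omega(1/N)\quad\text{for integers }s\text{ with }|s-n\mathbb EY|\le3m(1). \tag{23}
$$
Choose $A$ so that $\sigma\sqrt n\ge3m(1)$. Condition on which summands use the uniform component and on the values of the others. By Chebyshev's inequality, with probability at least $1/2$, there are $\Omega(n)$ uniform summands and $s$ is within $\rho\sigma\sqrt n$ of the conditional mean. Here $\rho$ is a constant independent of $A$.

The sum of the uniform summands is symmetric and unimodal. Its mass at the required point is therefore at least its average mass at distances between $\rho\sigma\sqrt n$ and $(\rho+1)\sigma\sqrt n$ from its center. For large $A$, the Berry–Esseen theorem makes this $\Omega(1/(\sigma\sqrt n))=\Omega(1/N)$. This proves (23).

*Mixing.* Start from any state and count steps from that time. By (11), the next poll has $y\le J_1$ with probability $\Omega(\Lambda^{-2})$. Since $\mu'[1,J_1]\le\theta$, it then produces a low label. The following poll occurs within $2m(1)$ steps of the start.

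From that poll on, use the common part $\nu$ of the transitions. Let $u_0=\lceil n\mathbb EY\rceil$. By (23), for each $u\in[u_0,u_0+J)$ and each low label $\ell$, the probability of receiving label $\ell$ in step $u$ is $\Omega(\Lambda^{-2}\nu(\ell)/N)$. Since $m(\ell)>J$, this determines the state at step $u_0+J-1$. Different pairs $(u,\ell)$ give different states.

After $u_0+J-1=O(N\Lambda^6)$ steps, the laws from all initial states therefore share a common part of mass $\Omega(\Lambda^{-2})$. Repeating this $O(\Lambda^3)$ times reduces their total variation distance to $N^{-2}$. Invariance of $\Pi$ completes the proof. ∎

## Appendix D: Proof of Proposition 6

Every waiting time $m_i(\ell)$ exceeds $B$. In an interval $I$ of at most $B$ steps, node $i$ therefore uses either no slots or a geometric number with mean $1/p_i$.

Suppose that a set of nodes is independent, and that each is polled in $I$ with probability $|I|/\bar m_i+O(N^{-2})$. The centered total service time has logarithmic moment generating function $O(Bs^2)$ for $|s|$ below a constant. Chernoff's bound gives
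$$
\Pr\left(\Big|\text{service time in }I-|I|\sum_i\frac1{p_i\bar m_i}\Big|>\frac\Delta3\right)\le e^{-\Omega(\Delta^2/B)}=e^{-\Omega(\Lambda^{35})}, \tag{24}
$$
where the sum is over that set.

Under QVC, a fast node's new label and service time have fixed conditional laws given the past. The virtual trajectories of the fast nodes are thus independent and stationary. Hence (24) applies to them directly.

For the slow nodes, condition on the record of labels and service times through step $v_0=v-4K-H$. We proceed in three stages.

*Fixed offsets.* Continue after $v_0$ as a frozen system. Proposition 5 gives (24) for every interval in question.

Let $Z_i$ be node $i$'s sum of $(\ell'-y)^2$ over $\mathcal V$. By (11), it has $\tilde O(1)$ polls there. Thus $Z_i\le Z_{\max}$ for a deterministic $Z_{\max}=\tilde O(N^2)$. Propositions 4 and 5 give $\mathbb EZ_i=\tilde O(N)$. Independence and the inequality $e^s\le1+2s$ on $[0,1]$ yield
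$$
\Pr\Big(\sum_iZ_i>2\sum_i\mathbb EZ_i+\Lambda^{35}Z_{\max}\Big)\le e^{-\Lambda^{35}}.
$$
Fix a uniform $\tilde O(N^2)$ upper bound on this threshold. Let $\mathcal E$ be the event that $\sum_iZ_i$ exceeds that bound, or that the slow nodes have the deviation in (24) on some interval. Every frozen continuation gives $\mathcal E$ probability $e^{-\Omega(\Lambda^{35})}$.

*Measured offsets.* Let $\tilde{\mathbb P}$ be the continuation that uses the measured offsets but always takes $x=\hat X$. There are $O(\Lambda^{32})$ blocks ending in $(v_0,v]$. Their offsets have at most $e^{O(\Lambda^{33})}$ possible sequences.

A record whose measured offsets equal a given sequence has the same probability under $\tilde{\mathbb P}$ as in the system frozen at that sequence. Summing over sequences gives
$$
\tilde{\mathbb P}(\mathcal E)\le e^{O(\Lambda^{33})-\Omega(\Lambda^{35})}.
$$

*Actual waiting times.* The QVC law $\mathbb P$ differs from $\tilde{\mathbb P}$ only in using $P_x$ instead of $P_{\hat X}$ at polls of slow nodes. The value $x$ is determined by the record up to that draw, and Algorithm 1 guarantees $|x-\hat X|\le3\Delta$. By (11) and (12), the conditional chi-squared divergence of one draw is
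$$
\frac{(\gamma^x-\gamma^{\hat X})^2}{\gamma^{\hat X}(1-\gamma^{\hat X})}=O(\lambda^2\Delta^2\Lambda^2)=O(\Lambda^{20}/N).
$$
There are deterministically $O(N\Lambda^{14})$ such draws in $(v_0,v]$. Successive conditioning therefore bounds the second moment of $d\mathbb P/d\tilde{\mathbb P}$ under $\tilde{\mathbb P}$ by $e^{O(\Lambda^{34})}$. The Cauchy–Schwarz inequality gives
$$
\mathbb P(\mathcal E)\le e^{O(\Lambda^{34})}\,\tilde{\mathbb P}(\mathcal E)^{1/2}=e^{-\Omega(\Lambda^{35})}.
$$

Finally, add the contributions of the slow and fast nodes. By (10), their centering terms sum to $|I|+O(1)$. Both claims follow. ∎

## Appendix E: Proof of Theorem 1

The inequality $L\le R^*$ follows from (7). For the upper bound, fix $v\ge H+4K$. We bound the regret of the intervals that end in steps $(v-N,v]$.

*A good event.* The first slot after step $v-4K$ is a stopping time. Consider the $8K$ slots starting there. With probability $1-e^{-\Omega(\Lambda^2)}$, no node $i$ has $\lfloor K_i/2\rfloor$ consecutive slots without an arrival among them. Let $\mathcal G$ be the intersection of this event with the event of Proposition 6.

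On $\mathcal G$, any $u\ge B$ consecutive steps of $\mathcal V$ last between $u/2$ and $2u$ slots. Every observation of node $i$ in steps $(v-2K,v]$ is therefore at most $K_i/2$.

Consider an inter-poll interval inside $\mathcal V$, with label $\ell$ and $m=m(\ell)$, that ends in step $u$. Its length satisfies
$$
\sum_{s=u-m+1}^{u-1}W_s\le X\le\sum_{s=u-m}^{u}W_s.
$$
Each sum consists of the blocks counted in $\hat X_u(\ell)$ and two pieces of at most $B$ steps. None of these blocks has a clipped offset. Hence $|X-\hat X_u(\ell)|\le3\Delta$. In particular, a slow node uses $x=X$. By (12),
$$
|X-m(\ell)|=\tilde O(\sqrt N). \tag{25}
$$

*Accuracy of the labels.* On $\mathcal G$, a fast node has $X\ge K_i$ and observations below $K_i$. Its labels in steps $(v-2K,v]$ therefore equal its observations.

For a slow node, $x=X$ means that the first quantile coupling matches the two fresh parts and matches the two remaining atoms. For $n\le n'$, the law $\mathrm{Geo}_{n'}$ lies stochastically between $\mathrm{Geo}_n$ and its shift by $n'-n$. Indeed, these are obtained by conditioning $\mathrm{Geo}_{n'}$ on its lowest and highest $n$ values, respectively.

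A fresh poll thus has $|k'-y|\le|X-m(\ell)|$. Any other poll has $k'=k+X$ and $y=\min\{\ell+m(\ell),K\}$. Since $k'\le K$, both cases give
$$
|k'-\ell'|\le\mathbf 1\{\text{not fresh}\}\,|k-\ell|+|X-m(\ell)|+|\ell'-y|. \tag{26}
$$

Take an interval ending in $(v-N,v]$. Its opening observation is at most $K/2$. The latest fresh poll at or before its opening therefore occurred at most $K+1$ steps earlier. We can iterate (26) from that poll without leaving $(v-2K,v]$. By (11), this takes $\tilde O(1)$ iterations.

By (3),
$$
|X-m(k)|\le|X-m(\ell)|+|k-\ell|.
$$
Equations (25) and (26), the Cauchy–Schwarz inequality and Proposition 6 now give
$$
\sum(X-m(k))^2=\tilde O(N^2),
$$
where the sum covers all nodes' intervals ending in $(v-N,v]$.

For these intervals, $m(k)\ge2$. For slow nodes, $M(k,X)=\tilde O(1)$ because $k\le K$. For fast nodes, $\min\{X,m(k)\}=\Omega(N)$, so $M(k,X)\le1+N^{O(1)}e^{-\Omega(\Lambda^3)}$. By (5), the total regret on $\mathcal G$ is $\tilde O(N^2)$.

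*The exceptional event.* Since the next observation is at most $k+X$ and $h'\le g$, we always have
$$
r(k,X)\le c+kX+X^2.
$$
Let $\hat m=\max_im_i(1)=O(N)$. Every node is polled in any $\hat m$ consecutive steps, and each poll returns 1 with conditional probability $\lambda$. The probability of no observation equal to 1 in $j\hat m$ specified consecutive steps is therefore at most $\gamma^j$.

Go back from step $v-N-\hat m$ to such an observation, or to slot 0. For each interval under consideration, $k+X$ is at most one plus the number of slots from that observation through step $v$. Each step is dominated by a sum of $N$ geometric service times. Since $1/\lambda\le\kappa N$, every fixed moment of this bound is polynomial in $N$, uniformly in $v$.

By the Cauchy–Schwarz inequality, the complement of $\mathcal G$ contributes only $N^{O(1)}e^{-\Omega(\Lambda^2)}=o(1)$ to the expected regret.

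*Time averaging.* Any $\hat m$ consecutive steps last at least $N$ slots. Slot $T$ therefore lies within the first $O(T+N)$ steps. The initial $H+4K$ steps have finite expected regret, so
$$
\limsup_{T\to\infty}\frac{\mathbb E\,\mathrm{Reg}(T)}{NT}=\tilde O(1).
$$
For fixed $N$, the uniform moment bound also shows that the maximum of $kX+X^2$ over the first $O(T+N)$ steps has expectation $o(T)$. Proposition 2 gives $R^{QVC}\le L+\tilde O(1)$. Increasing the exponent by one absorbs the constant depending on $\kappa$. ∎

## Appendix F: Proof of Theorem 2

The network is 1-regular, so $c_i=\Theta(N^2)$ and $g_i=O(N)$. Let $A$ be a large integer, fixed before $N\to\infty$. Until $A$ is fixed, implied constants do not depend on it. Rates below are long-run expected counts per slot.

Let $G_t^*\ge0$ be the largest POMW index in slot $t$. The index is the conditional mean of $D_t-d_t$, so the expected total AoI changes by $N-\mathbb EG_t^*$ in that slot. Since AoI is nonnegative, the long-run average of $\mathbb EG_t^*$ is at most $N$. Slots with $G_t^*\le2N$ thus have rate at least $1/2$.

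Call a node *stale* in slot $t$ if $AN<d_t\le(A+1)N$. For large $t$, nodes are stale independently with probability $\gamma^{AN}(1-\gamma^N)$. For large $N$, at least $Ne^{-A}/2$ are stale with probability at least $0.9$. Stale node-slot pairs with $G_t^*\le2N$ therefore have rate at least $Ne^{-A}/6$.

For such a pair, $G\ge X-N$ gives $X\le3N$. No arrival has occurred since the latest poll, so
$$
(A-3)N\le k\le(A+1)N. \tag{27}
$$
The inequality $G\le2N$ now gives $1-\gamma^X\le2/(A-4)$. Thus $X\le3N/A$ for large $A$. Each inter-poll interval contains at most $3N/A$ such pairs. Intervals whose opening observation satisfies (27) consequently have rate at least $Ae^{-A}/18$.

Put $x=\lceil NA^{-3/4}\rceil$. If one of these intervals has length at least $x$, then with conditional probability at least $\gamma^x\ge1/2$, its first $x$ slots all have $d_t>(A-3)N$. Node-slot pairs with this property have rate at most $Ne^{3-A}$. The long intervals therefore have rate at most $2e^3A^{3/4}e^{-A}$. For large $A$, intervals satisfying (27) and $X<x$ have rate at least $Ae^{-A}/36$.

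We show that each has regret $\Omega(N^2)$. For any $s\ge1$, equation (2) gives $h(k)\le c+ks+s^2+\gamma^sh(k)$. Since $1-\gamma^s\ge\lambda s/(1+\lambda s)$,
$$
\lambda h(k)\le(1+\lambda s)(k+s+c/s).
$$
Taking $s=\lceil N/\sqrt A\rceil$ and using (27) gives $\lambda h(k)\le k+O(N\sqrt A)$. Hence, for $X<x$,
$$
r(k,X)\ge c-X\big(g+\lambda h(k)-k\big)\ge c-O(N^2A^{-1/4}).
$$
Fix $A$ so that this is at least $c/2$. The regret rate is then $\Omega(N^2)$, and (7) gives $R^{POMW}\ge L+\Omega(N)$. Theorem 1 gives $R^*\le L+(\ln N)^\alpha$, which completes the proof. ∎
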